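# Universality and Exponential Instability of Total Variation Restoration with L¹ Fidelity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TV-$L^1$ model is a standard convex model for removing impulsive noise. We study its minimizers on the periodic $N\times N$ grid in two cases. The first is isotropic denoising with any fixed fidelity weight $1<\alpha<\sqrt2$. Here every nonempty rational polytope in the unit cube is, up to a bijective coordinate projection, the set of minimizers for a black and white image. Moreover, it is P-hard to decide whether one pixel of a unique minimizer is black or white. The second case is anisotropic deblurring with $0<\alpha\le1/(3\rho)$ and any fixed nonnegative kernel of radius $\rho$ that is symmetric in both axes, positive at its center, and not confined to one row or column. Here every such polytope is a translated coordinate projection of the set of minimizers for an image with gray range $O(N)$. In both cases there are two images at distance at most $2^{-cN^2}$ whose minimizers differ by a constant in root mean square. On at least one of them, the augmented Lagrangian method with one inner sweep needs exponentially many iterations to reach a fixed accuracy, for any choice of its two penalty parameters.

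## 1. Introduction

Total variation regularization [22] is combined with an $L^1$ fidelity when an image is corrupted by impulsive noise [3, 20]. Many solvers exist for this model, based on linear programming [11], cone programming [13], or variable splitting [23, 24]. In particular, Wu, Zhang and Tai [23] gave an augmented Lagrangian method whose sub-problems have explicit solutions, and proved its convergence for all penalty parameters. They regard non-quadratic fidelities as much harder to handle than the quadratic one. This raises the question of whether the difficulty lies in the available methods or in the minimizers themselves.

The known structure theory suggests that the minimizers are simple. In the continuum, TV-$L^1$ denoising splits into independent problems for the level sets, and binary data admit a binary minimizer [3]. The same holds on the grid for anisotropic TV, where each level set is a minimum cut [2, 5]. For TV-$L^2$ denoising, isotropic or not, the minimizer is unique and is a nonexpansive function of the data. Local linear convergence of splitting methods is also known under various hypotheses [1, 12].

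In this paper we show that isotropy alone, or blur alone, destroys this simplicity. In the ranges of $\alpha$ stated in the abstract, the set of TV-$L^1$ minimizers can encode any rational polytope. The grid, the operator and $\alpha$ are fixed, and the polytope is written entirely in the observed image. For isotropic denoising one bit per pixel suffices. We deduce that even a rough approximation of the minimizer is P-hard in that case. In both cases we deduce that the minimizer can depend on the data with exponentially large sensitivity, and that the method of [23] can need exponentially many iterations. These effects are caused by the fidelity. In TV-$L^2$ denoising the solution set is a point, its sensitivity is at most one, and polynomially many first-order iterations give any fixed accuracy.

The closest earlier results concern other problems. Universality theorems are known for transportation polytopes [6] and for the local marginal polytope [21], and two-commodity flow is as hard as linear programming [7, 14]. Kyng and Zhang [17] proved hardness of the linear systems that arise in interior point methods for isotropic TV on general graphs. That does not decide the complexity of the minimization problem on the pixel grid, for which upper bounds are given in [4, 13]. A structural difference between discrete isotropic TV and graph TV was found in [16].

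We borrow binary expansion of coefficients and planar crossovers from this literature [14, 19, 21]. The main difficulty here is different. An $L^1$ fidelity exerts a force of exactly $\pm\alpha$ on every pixel that is free to move, and these forces must cancel the total variation exactly. For denoising we solve this by a flow construction modulo $2\alpha$, related to error diffusion [10] and to group connectivity of graphs [15]. For deblurring we construct a flow first and blur it afterwards.

Section 2 fixes notation. Section 3 describes the model and states the two universality theorems, which are proved in Section 4. Section 5 applies them to complexity, stability and the augmented Lagrangian method. Section 6 concludes.

## 2. Notation

Let $V=\mathbb R^{N\times N}$ and $Q=V\times V$, with Euclidean inner products and norms. A pixel is $a=(i,j)$, with indices modulo $N$. Its east neighbor is $(i,j+1)$ and its south neighbor is $(i+1,j)$. As in [23],

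$$(\nabla u)_{i,j}=(u_{i,j+1}-u_{i,j},\ u_{i+1,j}-u_{i,j}),\qquad \operatorname{div}=-\nabla^*.$$

We regard $p=(p^1,p^2)\in Q$ as a flow on the edges of the grid. The numbers $p^1_a$ and $p^2_a$ are the flows from $a$ to its east and south neighbors. Thus $(\operatorname{div}p)_a$ is the net outflow from $a$.

The isotropic total variation is $\sum_a|(\nabla u)_a|$, with the Euclidean norm of $\mathbb R^2$. The anisotropic one uses the $\ell^1$ norm instead. We put $s=1/\sqrt2$. The letters $c,C$ denote positive constants that depend only on $\alpha$, on the blur kernel and, in Section 4, on a fixed list of tile types.

## 3. The TV-$L^1$ restoration and its minimizers

For an observed image $f\in V$, consider

$$\min_{u\in V}\ \{E(u)=\mathrm{TV}(u)+\alpha\|Ku-f\|_{L^1}\},\tag{1}$$

and let $\mathcal M(f)$ be the set of minimizers. We treat two cases.

- **Case I.** TV is isotropic, $K$ is the identity, and $1<\alpha<\sqrt2$.
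- **Case II.** TV is anisotropic, $K$ is convolution with a kernel $\varphi$ satisfying Assumption 1, and $0<\alpha\le1/(3\rho)$.

**Assumption 1.** The kernel $\varphi(d,t)\ge0$ has sum $1$ and is supported in $|d|,|t|\le\rho$, where $\rho$ is an integer. It is even in the row offset $d$ and in the column offset $t$, and $\varphi(0,0)>0$. Its support is contained neither in $\{d=0\}$ nor in $\{t=0\}$.

Centered Gaussian, box and disc kernels meet this assumption.

A *certificate* is a pair $(p,q)\in Q\times V$ with $\operatorname{div}p=K^*q$ and $|q_a|\le\alpha$. In addition we require $|p_a|\le1$ in Case I, and $|p_a^1|,|p_a^2|\le1$ in Case II. To a certificate we attach two conditions on $u$.

- **(C1)** In Case I, $(\nabla u)_a=0$ if $|p_a|<1$, and $(\nabla u)_a$ is a nonnegative multiple of $p_a$ if $|p_a|=1$. In Case II the same rule holds for each of the two components separately.
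- **(C2)** $(Ku)_a\ge f_a$ if $q_a=\alpha$, $(Ku)_a\le f_a$ if $q_a=-\alpha$, and $(Ku)_a=f_a$ if $|q_a|<\alpha$.

**Lemma 3.1.** *If some $u$ satisfies (C1) and (C2), then $\mathcal M(f)$ is the set of all such $u$.*

*Proof.* Since $\operatorname{div}p=K^*q$, we have

$$E(u)+(q,f)=\big[\mathrm{TV}(u)-(p,\nabla u)\big]+\big[\alpha\|Ku-f\|_{L^1}-(q,Ku-f)\big].$$

Both brackets are nonnegative. They vanish exactly under (C1) and (C2), respectively. □

The optimality condition for (1) always provides such a certificate, and $E$ is coercive. Hence $\mathcal M(f)$ is always a polytope. Our main results are converses of this fact. Let

$$P=\{x\in[0,1]^n:\ Ax\le b\}\ne\varnothing,\tag{2}$$

where $A$ has $m\ge1$ rows, and the entries of $A$ and $b$ are integers of absolute value less than $2^\ell$.

**Theorem 3.2.** *In Case I there are $N\le C(m+n)(\ell+\log(m+n))$, an image $f\in\{0,1\}^{N\times N}$ and pixels $a_1,\dots,a_n$ such that $u\mapsto(u_{a_1},\dots,u_{a_n})$ is a bijection from $\mathcal M(f)$ onto $P$. For fixed $\alpha$, the image and the pixels can be computed from $(A,b)$ in logarithmic space, and also with $O(N^2)$ arithmetic operations.*

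**Theorem 3.3.** *In Case II there are $N\le C(m+n)(\ell+\log(m+n))$, an image $f$ with $\|f\|_\infty\le CN$, pixels $a_j$ and numbers $c_j$ such that $u\mapsto(u_{a_j}-c_j)_{j=1}^n$ maps $\mathcal M(f)$ onto $P$.*

## 4. Construction of the images

### 4.1. Arrays of linear systems

A *tile* is a square carrying a finite system of equations of the form

$$x+y=x'+y'.\tag{3}$$

Each entry is a variable ranging over $[0,1]$ or a constant in $[0,1]$. Each side of the square may carry one of the variables as a *terminal*. The *type* of a tile is this description without the values of the constants. An *array* is a $T\times T$ arrangement of tiles in which terminals occur only in facing pairs. Facing terminals are required to be equal.

**Proposition 4.1.** *Fix a finite list of types. For every solvable $T\times T$ array of these types and every $N\ge CT$, there is an image $f$ with the following properties. Each variable $x$ of each tile has a pixel $a(x)$ and a number $c(x)$, and different tiles use different pixels.*

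1. *The map $u\mapsto(u_{a(x)}-c(x))_x$ sends $\mathcal M(f)$ onto the solution set of the array. Also $(Ku)_{a(x)}=u_{a(x)}$ for $u\in\mathcal M(f)$.*
2. *In Case I this map is bijective and $c(x)=0$. The values of $f$ are $0$, $1$ and the constants of the array, and $f$ is obtained from the array by a fixed local rule. In Case II, $\|f\|_\infty\le CN$.*
3. *Changing one constant by $\delta$ changes $f$ by at most $C\delta$ in norm, and does not change $a(x)$ or $c(x)$.*

*Proof of Theorems 3.2 and 3.3.* Add to each inequality a slack variable in $[0,1]$ with coefficient $(n+1)2^\ell$, and put $x_0=1$. Then $P$ is the bijective projection of the solutions in the unit cube of $m$ equations

$$\sum_{j=0}^{n+m}\bar a_{ij}x_j=0,\qquad |\bar a_{ij}|<2^{\ell'},\qquad \ell'=O(\ell+\log(n+1)).$$

Let $D=\ell'+\lceil\log_2(n+m+1)\rceil$. For $0\le e\le D$ introduce variables $y_{j,e},y'_{j,e}$, with $y_{j,0}=x_j$ and

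$$y_{j,e}-y'_{j,e}=0,\qquad y_{j,e}-y_{j,e+1}-y'_{j,e+1}=0\quad(e<D).$$

These equations force $y_{j,e}=y'_{j,e}=2^{-e}x_j$. Divide each original equation by $2^D$ and expand its coefficients in binary. Use unprimed variables for positive terms and primed variables for negative terms.

Now all coefficients lie in $\{0,\pm1\}$. List the unprimed variables first, in order of increasing $e$. In every equation the positive terms then come first and have sum at most $1$. So at a solution all partial sums lie in $[0,1]$.

Use one column of tiles for each variable and one row for each equation. At a coefficient $\varepsilon$, the tile imposes

$$\text{south}=\text{north},\qquad \text{east}=\text{west}+\varepsilon\cdot\text{north}.$$

Both equations have the form (3), with some entries equal to $0$. Boundary tiles close the columns, set both ends of each row to $0$, and set $x_0=1$. Pad with empty tiles to a square. The resulting array has $T=O((m+n)D)$ and uses a fixed list of types. Its solutions correspond bijectively to the points of $P$. Each tile is computed from its position and one bit of the coefficients. Proposition 4.1 now gives both theorems. □

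To prove the proposition we use planar systems of three-term constraints. In Case I the constraint is

$$x\le z\le y,\qquad x+y=2z.\tag{4}$$

We call $x,y$ its *endpoints*. In Case II, for a fixed $\theta\in(0,1)$, the constraints are

$$z\le\theta x+(1-\theta)y\qquad\text{and}\qquad z\ge\theta x+(1-\theta)y.\tag{5}$$

A *network* is a system of such constraints, each with three distinct entries in $[0,1]$, whose incidence graph is drawn without crossings.

**Lemma 4.2.** *For either kind of constraint, every tile can be replaced by a network drawn in the square, with its terminals joined to the midpoints of their sides. The solutions of the network project onto those of the tile. For (4), the projection is bijective.*

*Proof.* Consider (4) first. The triples $(0,x_1,x)$, $(y,y_1,1)$ and $(x_1,w,y_1)$ form a tree. For arbitrary $x,y\in[0,1]$ they have the unique solution

$$x_1=x/2,\qquad y_1=(1+y)/2,\qquad w=(x+y+1)/4.$$

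Two such trees with a common $w$ express (3).

Next place $x,y,x',y'$ in this cyclic order around a variable $w$. Attach such a tree to each of the pairs $(x,y)$, $(y,x')$ and $(x',y')$. This planar system says exactly that $x'=x$ and $y'=y$, so it is a crossing.

For (5), use the same cyclic arrangement and impose

$$\begin{aligned}w&\le\theta x+(1-\theta)y,& w&\ge\theta x'+(1-\theta)y,\\ w&\le\theta x'+(1-\theta)y',& w&\ge\theta x+(1-\theta)y'.\end{aligned}$$

Adding the two left inequalities and comparing with the sum of the two right ones shows that all four are equalities. So this is again a crossing. With crossings available, we can impose both inequalities of (5) on the same entries. We can therefore form $x_1=(1-\theta)x$, $y_1=\theta y$ and

$$w=\theta x_1+(1-\theta)y_1=\theta(1-\theta)(x+y).$$

Two copies with a common $w$ express (3).

In both cases a crossing with a constant supplies a copy of a variable, so repeated entries can be avoided. Draw the system arbitrarily and replace each intersection by a crossing. □

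We use a separate copy for each terminal. Then every variable of the network of an array lies in at most two tiles.

### 4.2. Isotropic denoising

We prove Proposition 4.1 in Case I. Since $1<\alpha<\sqrt2$, we can fix a number $\kappa$ and an integer $h\ge2$ with

$$\frac\alpha2<\kappa<\min\Big\{s,\frac{3\alpha}2-1\Big\},\qquad (h-1)(4\kappa-2\alpha)\ge2\kappa.\tag{6}$$

Within each tile, we may assume that every variable is an endpoint of an even number of constraints. If $x$ is not, add the triple $(0,x',x)$ with a new variable $x'$.

#### 4.2.1. The regions

Thicken each variable and each constant, together with its edges, into a disc. Do this so that three discs meet at each constraint, and each two of them share a short arc ending there. We call this meeting point a *gate*. The components of the complement are *background* regions, and they count as constants of value $0$. The other end of each short arc is a *plain* vertex, where two discs meet the background.

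Each boundary arc has a lower side and a higher side. The background is lower than its neighbors, and the arcs at a gate are ordered by $x\le z\le y$.

Redraw the arcs with horizontal and vertical segments. At each vertex, turn the three arcs inside a small neighborhood so that they form the shape $\top$. Choose the rotation so that the southwest quadrant belongs to $z$ at a gate, and to the background at a plain vertex. This is done once for each tile type, with terminals crossing the sides in a standard position.

After scaling, the regions are unions of $\Lambda\times\Lambda$ blocks of pixels, for a large constant $\Lambda$. Place the array in the periodic grid with a margin of background. We make three modifications.

(a) Suppose that at a bend the northwest quadrant belongs to one region and the other three quadrants to another. Transfer the corner pixel of the northwest quadrant to the other region.

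(b) At a gate, write the three regions locally as

$$X=\{i\le-1\},\qquad Z=\{i\ge0,\ j\le-1\},\qquad Y=\{i\ge0,\ j\ge0\}.$$

Transfer $(0,0)$ to $Z$, and transfer $(0,1),\dots,(0,h)$ to $X$. We call $(0,0)$ the *apex*. It is shown in bold below.

$$\begin{matrix}X&X&X&X&\cdots&X&X\\ Z&Z&\mathbf Z&X&\cdots&X&Y\\ Z&Z&Y&Y&\cdots&Y&Y\end{matrix}$$

(c) Insert *islands* into the variable regions, as specified below. An island is a rectangle with either its southeast corner pixel removed, or that pixel and its two neighbors removed. It is either a constant $0$ lower than the surrounding region, or a constant $1$ higher than it. The sides of the islands, and their distances from other boundaries, are at least a large constant $\Lambda_0$ that is independent of $\Lambda$.

#### 4.2.2. The flow across the boundaries

A pixel is *inner* if its east and south neighbors lie in its own region. The east and south edges of inner pixels are called *free*. At a pixel that is not inner we prescribe $p$ as follows.

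- If exactly one of these two neighbors lies in another region, that edge carries $1$ from the lower side to the higher side. The other edge carries $0$.
- If both lie in other regions, each edge carries $s$ from the lower side to the higher side.

Thus $|p_a|=1$ at every pixel that is not inner. The apexes are the only pixels that form, with their east and south neighbors, a triple from three different regions. At an apex, $p=\pm(s,-s)$.

Suppose $u$ is constant on each region. Then (C1) at the pixels that are not inner says exactly that the orders along the arcs hold, and that (4) holds at each gate.

Call a region *balanced* if it has an even number of pixels and zero net inflow across its boundary. We choose the islands so that every variable region is balanced.

The number of boundary edges of any set of pixels is even. The boundary edges of a region that carry $s$ come in pairs, except for one edge for each constraint in which the region is an endpoint. So both the edges carrying $s$ and those carrying $1$ are even in number. Hence the net inflow lies in $2\mathbb Z+\sqrt2\,\mathbb Z$, with coefficients of size $O(\Lambda)$.

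The two kinds of island with sides $e,e'$ contribute, respectively,

$$\pm\big(2e+2e'-4+2\sqrt2\big)\qquad\text{and}\qquad\pm\big(2e+2e'-6+3\sqrt2\big).$$

The sign is determined by the value of the island. A pair of islands with opposite values can therefore contribute $\pm2$ or $\pm(\sqrt2-2)$. So $O(\Lambda)$ pairs of bounded size cancel the inflow.

A further pair of the first kind, with sides $(2e,2e)$ and $(2e+1,2e-1)$, has zero contribution and odd total area. It corrects the parity if necessary. A block has room for $c\Lambda^2$ islands, so for large $\Lambda$ they all fit in half a block.

#### 4.2.3. The flow inside a region

**Lemma 4.3.** *Let $\Lambda_0$ and $\Lambda$ be large. In each region, the flow can be extended to the free edges with $|p_a|<1$ at all inner pixels, in either of the following ways.*

1. *For any region: $|\operatorname{div}p|\le\alpha$ on the region, with strict inequality at some pixel.*
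2. *For a balanced region: $\operatorname{div}p=\pm\alpha$ at every pixel of the region, and both signs occur.*

*Moreover, each region is connected by its free edges.*

*Proof.* We work from the boundary inward.

*Step 1: pixels at the boundary.* Consider a pixel that is not inner, and let $\beta$ be its inflow across the boundary of its region. Apart from the apexes, there are the following possibilities.

| Position | Value of $\lvert\beta\rvert$ |
|---|---|
| On a south or east side | $1$ |
| Southeast corner created by (a), (b) or (c) | $\sqrt2$ |
| The pixel $(0,1)$ at a gate | $1+s$ |
| Southwest or northeast corner elsewhere | $2$ |

The last line includes the corner at a plain vertex, because the background is lower than both of its neighbors.

Each of these pixels has an inner north or west neighbor in its own region. Send $\beta-\alpha\operatorname{sign}\beta$ to one such neighbor, so that the divergence is $-\alpha\operatorname{sign}\beta$. In the first three lines this flow has magnitude $\alpha-1$, $\sqrt2-\alpha$ or $1+s-\alpha$. Each of these is less than $s$.

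At a southwest corner with $\beta=2$, continue the flow north along the west side. Let $\nu_0$ be the least positive integer with $1-\nu_0(\alpha-1)<s$. For $\nu=1,\dots,\nu_0$, the $\nu$-th pixel, counted from the corner, sends $1-\nu(\alpha-1)\in(0,1)$ to the north and nothing to the east. Each of these pixels has divergence $-\alpha$, and the last flow is less than $s$. For $\beta=-2$ reverse all signs. Northeast corners are treated by transposition.

At a gate, suppose $X$ is the highest region; otherwise reverse all signs. The apex has $\beta=-1$. Let it send $\alpha-1$ west to $(0,-1)$. Let that pixel send $\alpha-1$ west and $\alpha-1$ south. This replaces the rule above for the pixel $(1,-1)$. The three pixels $(0,0)$, $(0,-1)$, $(1,-1)$ then have divergences $\alpha,\alpha,-\alpha$. Also $|p_{0,-1}|=\sqrt2(\alpha-1)<1$.

Call the pixels not treated so far the *core*. Give flow $0$ to every remaining free edge that has an endpoint outside the core. The treated pixels are joined to the core by free edges. Every east or south edge of a core pixel that has been assigned so far carries less than $s$.

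It remains to assign the edges between core pixels. We keep all their flows in $(-\kappa,\kappa)$. This gives $|p_a|<1$ on the core.

*Step 2: the core outside a rectangle.* Choose a rectangle $H$ deep inside the core, with $4h$ columns and a large constant number $h'$ of rows.

The set $G=\text{core}\setminus H$ is a union of $h\times h$ squares, and any two of these squares are joined by unit translations within $G$. Indeed, along a straight boundary the core is a half-plane. Near each bend, vertex or island corner it is a union of overlapping half-planes and quadrants. The only addition occurs in $X$ at a gate, and it is the square with bottom row $(-1,1),\dots,(-1,h)$. The regions are connected, and these features are far apart. This proves the claim about $G$, and also the last assertion of the lemma.

Fix such a square $G_0$ directly above $H$. Prescribe the flow on all edges leaving $H$, except the $h$ edges to $G_0$. For assertion 1, use $0$. For assertion 2, use an eastward flow $\alpha/2$ on the west and east sides, and $0$ elsewhere.

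We claim that the remaining edges meeting $G$ can be assigned so that

$$\operatorname{div}p\equiv\alpha\pmod{2\alpha}\quad\text{on }G.\tag{7}$$

Work on the circle $\mathbb R/2\alpha\mathbb Z$. The allowed flows on one edge form an arc of length $2\kappa>\alpha$. There are two elementary moves.

First, a pixel with two unassigned edges can always be made to satisfy (7), because the sum of two such arcs is the whole circle.

Second, consider $h$ consecutive pixels of a row or column. Suppose the $h-1$ edges between them are unassigned, and each pixel has one further unassigned edge. Then all $h$ pixels can be made to satisfy (7). To see this, let $I_\nu$ be the set of flows from pixel $\nu$ to pixel $\nu+1$ for which the first $\nu$ congruences can be met. With $I_0=\{0\}$, we have on the circle

$$I_\nu=\big(I_{\nu-1}+(-\kappa,\kappa)+\text{const}\big)\cap(-\kappa,\kappa).$$

Adding an arc of length $2\kappa$ to a nonempty finite union of arcs shortens each gap by $2\kappa$ or closes it. Therefore

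$$|I_\nu|\ge\min\{2\kappa,\ |I_{\nu-1}|+4\kappa-2\alpha\}.$$

By (6), $|I_{h-1}|=2\kappa$. The last congruence can then be met as in the first move.

Now build up $G$ in pieces. Start with the rows of $G_0$, from bottom to top. Each pixel of such a row has an edge to the preceding row or to $H$. Then add squares by unit translations. The new pixels of a translated square lie on one of its sides. If that whole side is new, it is one piece. Otherwise add its new pixels one at a time, each next to a pixel of that side which is already present. Each such pixel has two edges to earlier pixels.

Reserve for each piece the edges required by the corresponding move, and give all other unassigned edges meeting $G$ the flow $0$. Apply the moves in the reverse order of construction. No move changes the divergence on a piece that has already been processed. This proves (7).

Each pixel of $G$ has at least two edges within the core. So by (6),

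$$|\operatorname{div}p|<2+2\kappa<3\alpha\quad\text{on }G.$$

Hence (7) gives $\operatorname{div}p=\pm\alpha$ on $G$.

*Step 3: the rectangle.* Let $v=(v_1,\dots,v_{4h})$ be the inflows through the top of $H$. At most $h$ of them are nonzero, and $|v_j|<\kappa$. For assertion 1, put zero flow inside $H$. Then $|\operatorname{div}p|<\alpha$ on $H$, and we are done.

For assertion 2, the total divergence of the region is zero. Outside $H$ there is an even number of pixels, each with divergence $\pm\alpha$. It follows that $\sum_jv_j=2\alpha\sigma$ for an integer $\sigma$ with $|\sigma|<h/2$.

Give each row of $H$ the eastward flows $\alpha/2,-\alpha/2,\dots,\alpha/2$. These match the prescribed side flows and produce alternating divergences $\mp\alpha$.

In the last row, replace the first $6|\sigma|$ pixels by $2|\sigma|$ groups of three, as follows.

| | Inflows from the north | Four eastward flows | Divergences |
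|---|---|---|---|
| $\sigma>0$ | $\frac\alpha2,\ \frac\alpha2,\ 0$ | $\frac\alpha2,\ 0,\ -\frac\alpha2,\ \frac\alpha2$ | $-\alpha,\ -\alpha,\ \alpha$ |
| $\sigma<0$ | $0,\ -\frac\alpha2,\ -\frac\alpha2$ | $\frac\alpha2,\ -\frac\alpha2,\ 0,\ \frac\alpha2$ | $-\alpha,\ \alpha,\ \alpha$ |

The last row thus requires a vector $v'$ of inflows from the north, with $\sum v'_j=\sum v_j$ and $|v'_j|\le\alpha/2$.

Interpolate the vertical flows linearly from $v$ to $v'$. In each of the first $h'-1$ rows this adds the divergence $(v'-v)/(h'-1)$, which has sum zero. Cancel it by horizontal corrections inside that row. These have magnitude at most $8h\kappa/(h'-1)$, which is less than $\kappa-\alpha/2$ for large $h'$. This proves assertion 2. □

#### 4.2.4. The image

Apply assertion 1 of Lemma 4.3 to the constant regions and assertion 2 to the variable regions. Put $q=\operatorname{div}p$. Then $(p,q)$ is a certificate.

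On a constant region, let $f$ equal that constant. On a variable region, let $f_a=0$ where $q_a=\alpha$, and $f_a=1$ where $q_a=-\alpha$.

Condition (C1) forces $u$ to be constant on each region. Condition (C2) then says that each constant region has its prescribed value, and that each variable lies in $[0,1]$. The rest of (C1) is the network, together with inequalities against the background and the islands that hold automatically. By Lemma 3.1, $\mathcal M(f)$ is in bijection with the solutions of the array. Take $a(x)$ in the region of $x$.

The variable regions have only finitely many shapes and boundary flows. Fix the islands and one extension of the flow for each of them. Then $f$ is obtained by lookup in a finite table, since no flow needs to be computed on the constant regions. Finally, the certificate does not depend on the values of the constants, and each constant of a tile occupies a bounded region. This proves Proposition 4.1 in Case I. □

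### 4.3. Anisotropic deblurring

We now prove Proposition 4.1 in Case II. Let $\rho_0\ge1$ be the largest row offset in the support of $\varphi$. Put

$$\varphi_1(t)=\sum_d\varphi(d,t),\qquad c_0=\sum_t|t|\varphi_1(t)<\rho,$$

$$\mu=\sum_{d\ge1,\ t}\varphi(d,t),\qquad \tau=\frac{1-\mu}{\mu},\qquad \theta=\frac1{1-\mu}\sum_{d\ge0,\ t\ge0}\varphi(d,t).$$

By Assumption 1, $0<\mu<1/2$ and $0<\theta<1$.

#### 4.3.1. The certificate

Take consecutive *bands* of $6\rho$ rows, numbered $I=1,2,\dots$. Their union is the *wall*. Take also vertical *cuts* between pixel columns, spaced $6\rho$ apart. They bound *strips* $J=1,\dots,J_*$.

Leave wide margins of rows and of columns; a width depending only on $\alpha$ and $\rho$ suffices. A *seam* runs through the middle of each margin. The vertical seam divides the remaining columns into strips $0$ and $J_*+1$.

A *brick* is the part of band $I$ in strips $J$ and $J+1$, where $J\equiv I\pmod2$. It is *full* if $1\le J<J_*$. Bricks in consecutive bands are staggered.

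We first define a flow $w$. For a horizontal edge at position $j$, let $\delta(j)$ be its distance to the nearest cut. Put

$$W(j)=\max\{-1,\ 1+\alpha(c_0-\delta(j))\}.$$

Let $w^1=W$ in the rows within distance $\rho$ of the wall, and $w^1=0$ in the other rows.

Let $w^2\in[-1,1]$ depend only on the row, with increments at most $\alpha$. We take it equal to $1$ within distance $\rho+1$ of the wall, and equal to $-1$ within distance $\rho$ of the horizontal seam.

So far $|\operatorname{div}w|\le\alpha$ everywhere. In the wall, $\operatorname{div}w=-\alpha$ on the left half and $\operatorname{div}w=\alpha$ on the right half of each strip $1,\dots,J_*$.

In each full brick choose a path that runs first east and then south. It starts in row $1+\rho_0$ of the band and column $3\rho+1$ of the left strip. It ends in row $6\rho-\rho_0$ and column $3\rho$ of the right strip. Subtract $2\alpha$ from $w$ on each edge of this path. This only reverses the sign of $\operatorname{div}w$ at the two ends. Now set

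$$q=\operatorname{div}w,\qquad p=(Kw^1,Kw^2).$$

Then $|q_a|\le\alpha$ and $\operatorname{div}p=K^*q$. Moreover, $|q_a|=\alpha$ at every pixel within distance $\rho$ of a full brick.

We check the bounds on $p$, ignoring the paths at first. Let $\overline W=\varphi_1*W$. If $\delta(j)\le2\rho$, symmetry of the kernel gives

$$\overline W(j)=1+\alpha c_0-\alpha\sum_t\varphi_1(t)\max\{\delta(j),|t|\}.$$

This is at most $1$, with equality only when $\delta(j)=0$. If $\delta(j)>2\rho$, all averaged values of $W$ are less than $1$. Thus $|\overline W|\le1$, and $\overline W=1$ exactly at the cuts. Also $\overline W=-1$ at the vertical seam.

In the wall we have $p^1=\overline W$. In other rows, $p^1$ is a partial sum of the sum defining $\overline W$. If $W$ has one sign in the averaging window, this gives $|p^1|\le|\overline W|$. Otherwise $|W|\le2\rho\alpha<1$ in the window. Clearly $|p^2|\le1$.

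The blurred paths decrease $p$, and they affect only edges inside their own bricks. The flow $w$ averaged on those edges is at least $1-3\rho\alpha-2\alpha>-1$. So $(p,q)$ is a certificate. It has the following properties.

- $p=1$ on the edges across cuts between different bricks, between bands, and at the top and bottom of the wall.
- $p=-1$ across the horizontal seam, and across the vertical seam within the wall.
- Inside a full brick, $-1<p\le1$. The upper bound is strict on horizontal edges within a strip, and on each translate of the path by an offset in the support of $\varphi$.

Consequently, (C1) forces $u$ to be constant on each full brick. Indeed, $u$ is constant on each row of each of its two strips. The highest translate of the path joins row $1$ of the left strip to row $6\rho-2\rho_0$ of the right strip. The lowest translate joins rows $1+2\rho_0,\dots,6\rho$ of the right strip. So $u$ has the same value at the northwest and southeast corners of the brick. Since $u$ is nondecreasing to the east and to the south in the brick, it is constant there.

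#### 4.3.2. The image

Let $C_0=\tau+2$. Define $u^0=C_0(2I+J)$ on the brick of band $I$ and strips $J,J+1$. Between the horizontal seam and the top of the wall, let $u^0=0$. Between the bottom of the wall and that seam, let $u^0$ exceed its largest value in the wall by $C_0$.

Give each full brick a variable $\xi$. Let $v=\xi$ on that brick if its band is odd, and $v=-\tau\xi$ if its band is even. Let $v=0$ outside the full bricks. Whenever all $\xi$ lie in $[0,1]$, the image $u=u^0+v$ satisfies (C1), by the properties of $p$ just listed.

As a default, put

$$f_a=(Ku^0)_a-C_0\operatorname{sign}q_a\quad\text{if }|q_a|=\alpha,\qquad f_a=(Ku^0)_a\quad\text{otherwise}.$$

All the images $u^0+v$ above then satisfy (C2). At a selected pixel, we may instead put $f_a=(Ku^0)_a+\gamma$. Then (C2) reads $(Kv)_a\ge\gamma$ if $q_a=\alpha$, and $(Kv)_a\le\gamma$ if $q_a=-\alpha$. We select pixels of three kinds.

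*Bounds.* Take the pixels in row $3\rho$ of a full brick and columns $3\rho$, $3\rho+1$ of its left strip. They have opposite signs of $q$, and their blur windows lie inside the brick. We use them to impose $0\le\xi\le1$, or to fix $\xi$ to a constant.

*Links.* Consider two vertically adjacent full bricks. In the row of the odd band that touches the other brick, take columns $3\rho$ and $3\rho+1$ of their common strip. These two pixels have opposite signs of $q$. At both of them,

$$Kv=(1-\mu)(\xi_{\rm odd}-\xi_{\rm even}).$$

So we may impose equality of the two variables.

*Gates.* Consider two adjacent full bricks of an odd band, with variables $x$ on the left and $y$ on the right. Let $z$ be the variable of a full brick above or below their common side. Take the two corner pixels that touch this side and the brick of $z$. The left one has $q=\alpha$ and the right one has $q=-\alpha$. With $\gamma=0$ they give, respectively,

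$$z\le\theta x+(1-\theta)y,\qquad z\ge\theta y+(1-\theta)x.$$

Either inequality may be selected, and $z$ may lie above or below. Hence both constraints (5) are available in both cyclic orientations.

The possible links form a square lattice rotated by $45^\circ$, and each gate uses three corners of one face. So each network from Lemma 4.2 can be drawn in a fixed rectangle of bricks. Its entries become disjoint connected sets of linked bricks, and its constraints become gates. Assemble these rectangles according to the array. Fix all unused full bricks to $0$.

Every solution of the network now gives an image satisfying (C1) and (C2). Conversely, an image satisfying these conditions is constant on the full bricks. The selected pixels then force its brick variables to solve the network. Lemma 3.1 applies.

Take $a(x)$ in the middle of a brick of $x$ in an odd band, and put $c(x)=u^0_{a(x)}$. We have $\|f\|_\infty\le CN$. Changing a constant by $\delta$ changes two values of $f$, each by at most $\tau\delta$. This proves Proposition 4.1 in Case II. □

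## 5. Applications

### 5.1. Complexity of approximate restoration

By Theorem 3.2, an image within $\varepsilon$ of $\mathcal M(f)$ in the maximum norm gives a point within $\varepsilon$ of $P$. For $m=O(n)$ and $\ell=O(\log n)$, the image has $O(n^2\log^2n)$ pixels. So a solver for Case I that reaches this accuracy in nearly linear time would do the same for dense feasible systems (2). Even a very rough approximation is hard, in the following sense.

**Corollary 5.1.** *Fix $\alpha$ in Case I. Suppose we are given a binary image $f$ and a pixel $a$, with the promise that (1) has a unique minimizer $u$ and that $u_a\in\{0,1\}$. Deciding the value of $u_a$ is P-hard under logarithmic-space reductions.*

*Proof.* Evaluating a circuit of NAND gates is P-complete [18]. As in [8], fix the inputs of the circuit. For a gate with inputs $x,y$ and output $z$, impose

$$z\ge1-x,\qquad z\ge1-y,\qquad z\le2-x-y,\qquad 0\le z\le1.$$

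By induction over the gates, the resulting polytope consists of the single vector of correct values. Apply Theorem 3.2. □

### 5.2. Exponential instability

**Theorem 5.2.** *In either case there is $c>0$ with the following property. For all large $N$ there are images $f,f'$ such that*

$$\|f-f'\|\le2^{-cN^2},\qquad \|K(u-u')\|\ge cN\quad\text{for all }u\in\mathcal M(f),\ u'\in\mathcal M(f').$$

*In Case I, $f$ is binary, $f'$ takes values in $[0,1]$, and both minimizers are unique. In Case II both images have maximum norm at most $CN$.*

*Proof.* Take $T$ proportional to $N$. In the upper half of a $T\times T$ array, lay a winding chain of $L\ge T^2/4$ tiles with equations

$$x_\nu+0=x_{\nu+1}+x_{\nu+1},\qquad 0\le\nu<L.$$

End the chain with $x_L=\gamma$. Fill the lower half with tiles that copy $x_0$.

For $\gamma=0$ the unique solution has $x_0=0$. For $\gamma=2^{-L}$ it has $x_0=1$. Let $f$ and $f'$ be the corresponding images from Proposition 4.1. Then $\|f-f'\|\le C2^{-L}$. Also $Ku'-Ku=1$ at one pixel for each tile of the lower half. Both estimates follow. □

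### 5.3. Augmented Lagrangian method for TV-$L^1$ restoration

The method of [23] introduces variables $p=\nabla u$ and $z=Ku$. In this subsection $p$ denotes this splitting variable. Write $\mathrm{TV}(u)=R(\nabla u)$. The augmented Lagrangian is

$$R(p)+\alpha\|z-f\|_{L^1}+(\lambda_p,p-\nabla u)+(\lambda_z,z-Ku)+\frac{r_p}2\|p-\nabla u\|^2+\frac{r_z}2\|z-Ku\|^2.$$

We consider the version with one inner sweep, which is the one used in the experiments of [23]. All variables start at zero. Iteration $k=0,1,\dots$ minimizes over $u$, then over $(p,z)$, and then adds $r_p(p-\nabla u)$ and $r_z(z-Ku)$ to the multipliers. Let $u^k(f)$ be the resulting image. In Case II the same scheme is applied with the anisotropic $R$.

**Theorem 5.3.** *In either case, let $N$ be large and let $f,f',c$ be as in Theorem 5.2. For all $r_p,r_z>0$ and all $k\le2^{cN^2}-1$,*

$$\max_{g\in\{f,f'\}}\ \frac1N\operatorname{dist}\big(u^k(g),\mathcal M(g)\big)\ge\frac c3 .$$

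*Proof.* We use the Douglas–Rachford form of the iteration [9]. Put

$$Bu=(\sqrt{r_p}\,\nabla u,\ \sqrt{r_z}\,Ku),\qquad y=(\sqrt{r_p}\,p,\ \sqrt{r_z}\,z),\qquad \eta=(\lambda_p/\sqrt{r_p},\ \lambda_z/\sqrt{r_z}).$$

Let $\Pi$ be the orthogonal projection onto the range of $B$. Let $G_f(y)=R(p)+\alpha\|z-f\|_{L^1}$, and let $S_f=2\operatorname{prox}_{G_f}-\mathrm{Id}$. The map $S_f$ is nonexpansive. The iteration reads

$$Bu^k=\Pi(y^{k-1}+\eta^k),\qquad y^k=\operatorname{prox}_{G_f}(Bu^k-\eta^k),\qquad \eta^{k+1}=\eta^k+y^k-Bu^k.$$

With $\zeta^k=Bu^k-\eta^k$, we have $\zeta^0=0$ and

$$Bu^{k+1}=\Pi S_f(\zeta^k),\qquad \zeta^{k+1}=\tfrac12\zeta^k+\tfrac12(2\Pi-\mathrm{Id})S_f(\zeta^k).$$

Let $e=(0,\sqrt{r_z}(f'-f))$. Since $G_{f'}(y)=G_f(y-e)$, we get $S_{f'}(\zeta)=S_f(\zeta-e)+e$. Hence

$$\|S_{f'}(\zeta')-S_f(\zeta)\|\le\|\zeta'-\zeta\|+2\|e\|.$$

By induction, the two runs satisfy $\|\zeta^k(f')-\zeta^k(f)\|\le k\|e\|$. Therefore $\|B(u^k(f')-u^k(f))\|\le(k+1)\|e\|$. Dividing by $\sqrt{r_z}$ gives

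$$\|K(u^k(f')-u^k(f))\|\le(k+1)\|f'-f\|\le1.$$

This bound does not involve the penalty parameters. Since $\|K\|\le1$, Theorem 5.2 shows that the two distances in the statement have sum at least $cN-1$. The result follows for large $N$. □

## 6. Conclusion

We have shown that TV-$L^1$ restoration encodes every rational polytope in the unit cube in two cases. These are isotropic denoising of binary images with $1<\alpha<\sqrt2$, and anisotropic deblurring under Assumption 1 with $\alpha\le1/(3\rho)$. In both cases the minimizers can be exponentially sensitive to the data. As a consequence, the convergence theorem of [23] for one inner sweep admits no polynomial worst-case bound on the number of iterations needed to approach a minimizer, whatever the penalty parameters.

These are worst-case statements about the restored image. They do not conflict with fast decrease of the energy, or with good performance on natural images. Our proofs do not cover isotropic TV combined with a nontrivial blur, which is the setting of the experiments in [23], or values of $\alpha$ outside the stated ranges. Those cases remain open.
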